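\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\overline{#1}}

\begin{document}

\title{The sharp dimension-free power limit of overdamped engines\\ under a mean-square force bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider overdamped Langevin engines in a heat bath whose temperature varies periodically between $T_c>0$ and $T_h$. The mean-square control force, divided by the friction coefficient, is at most $M$ at all times. Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou bounded the power of such engines and left open whether their bound is tight. We show that it is not tight for any nonconstant temperature profile, and we find the optimal dimension-free replacement. For every profile and period, the supremum of the power over all potentials and all dimensions equals the value of an optimization problem over scalar periodic functions. Among profiles with given temperature limits and mean, this value is largest for the two-level Carnot profile, for which we compute it explicitly. In particular, the power never exceeds $M\sqrt{\frac12\log(T_h/T_c)}$, whereas the earlier bound can grow linearly in $T_h/T_c$. The constant $\frac12$ is optimal when the dimension is unrestricted. The order $\sqrt{\log(T_h/T_c)}$ is already reached in one dimension, by Carnot profiles of short period.
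\end{abstract}

\section{Introduction}\label{sec:intro}

Carnot's theory limits the efficiency of a heat engine in terms of two temperatures. A limit on power needs a model of the dynamics as well, and stochastic thermodynamics supplies one: a Brownian particle steered by a time-varying potential \cite{sekimoto}. In the overdamped regime, Schmiedl and Seifert optimized finite-time Carnot cycles \cite{schmiedl}, and Aurell et al.\ identified minimal dissipation with an optimal transport cost \cite{aurell}. General periodic temperatures were treated in linear response \cite{brandner} and at low friction \cite{underdamped}.

An overdamped engine with unrestricted actuation can deliver arbitrarily large power, so any limit must refer to a constraint. Fu et al.\ \cite{fu21} required
\begin{equation}\label{eq:constraint}
\frac1\gamma\int_{\mR^n}\|\nabla U(t,x)\|^2\rho(t,x)\,dx\le M ,
\end{equation}
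where $U$ is the potential, $\rho$ the state and $\gamma$ the friction coefficient. For two baths with equal contact times they bounded the power $\cP$ by $\frac M8(T_h/T_c-1)$. In \cite{fu22} this was extended to any periodic temperature $T(t)\le T_h$:
\begin{equation}\label{eq:old}
\cP\le\frac M4\left(T_h\,\av{T^{-1}}-1\right),
\end{equation}
where a bar denotes the average over a period. That paper also gave a bound under a Fisher information constraint and proved it tight. It left the tightness of \eqref{eq:old} open, and we know of no later improvement. Other work on constrained engines concerns limits on the stiffness of the trap \cite{ye,chatterjee}, or the Brownian gyrator, where anharmonic traps can outperform harmonic ones \cite{zhao}.

Our goal is the best bound under \eqref{eq:constraint} that holds in every dimension $n$. For each profile we show that it is $M\Lambda(T)$, where $\Lambda(T)$ is the value of the scalar problem \eqref{eq:Lambda}. We then maximize $\Lambda(T)$ explicitly over profiles with values in $[T_c,T_h]$ and given mean $\av T$. The two-level Carnot profile is a maximizer. When $T_h/T_c\le e^4\approx54.6$, the resulting sharp bound is
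\begin{equation}\label{eq:closed}
\cP\le M\,\frac{(T_h+T_c)(T_h-\av T)}{8T_h^2}\,
\log\left(1+\frac{2T_h(\av T-T_c)}{T_c(T_h+\av T)}\right).
\end{equation}
For larger ratios it is the minimum \eqref{eq:Phi} of an elementary function of one variable. For all ratios it implies
\begin{equation}\label{eq:sqrtlog}
\cP\le M\,\frac{T_h-\av T}{T_h-T_c}\,\sqrt{\frac12\log\frac{T_h}{T_c}},
\end{equation}
which is asymptotically sharp for Carnot profiles with fixed contact times as $T_h/T_c\to\infty$. The upper bounds hold for every $n$. Sharpness means that they are approached when $n$ may be taken large.

The main idea is to smooth the state with the heat kernel and to follow the level curves of its Fisher information. Each curve behaves as an engine with one scalar degree of freedom. To realize these scalar engines we use the known phase transition of capacity-achieving codes in Gaussian noise \cite{merhav,reeves}. To optimize over profiles we use the stationary workload of a queue \cite{loynes}. A square root of a logarithm also governs the length of quadratic gradient flows \cite{gupta}, and our one-dimensional example borrows from there the use of geometrically spaced relaxation rates.

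Section~\ref{sec:background} fixes the model. Section~\ref{sec:layers} derives the scalar problem and gives two examples. Section~\ref{sec:max} contains the explicit bound and the protocols that approach it. Section~\ref{sec:conclusions} lists what remains open, and the appendix treats dimension one.

\section{Background on the energetics of the engine}\label{sec:background}

The position $X_t\in\mR^n$ of the particle obeys
\[
\gamma\,dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t .
\]
Throughout, $T$ is measurable and $t_f$-periodic, with $0<T_c\le T(t)\le T_h$ and $T_c<\av T<T_h$. We choose units with $\gamma=k_B=T_h=1$, which does not affect the ratio $\cP/M$, and put
\[
\epsilon=\frac{T_c}{T_h},\qquad \theta=\frac{\av T}{T_h},\qquad
p=\frac{\theta-\epsilon}{1-\epsilon},\qquad b=\frac p{1-p}=\frac{\theta-\epsilon}{1-\theta}.
\]
The \emph{Carnot profile} with these parameters equals $T_c$ on an interval of length $(1-p)t_f$ and $T_h$ on the rest of the period.

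The density of $X_t$ solves the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho=T\Delta\rho+\nabla\cdot(\rho\nabla U)=-\nabla\cdot(\rho v),
\qquad v=-\nabla U-T\nabla\log\rho .
\end{equation}
We will work with the Fisher information, the mean-square force and their cross term,
\[
I(t)=I(\rho(t,\cdot))=\int\frac{\|\nabla\rho\|^2}{\rho}dx,\qquad
G(t)=\int\|\nabla U\|^2\rho\,dx,\qquad
K(t)=-\int\langle\nabla U,\nabla\rho\rangle dx .
\]
An \emph{admissible cycle} is a $t_f$-periodic pair $(\rho,U)$ such that $\rho$ is a weakly continuous curve of probability densities, $\nabla U$ is measurable, \eqref{eq:FP} holds in the sense of distributions, $G\le M$ almost everywhere, and $\av I<\infty$. Given $G\le M$, the last condition says that the dissipation $\iint\|v\|^2\rho\,dx\,dt$ over a period is finite.

The work delivered over a cycle equals the heat absorbed, so the power is
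\begin{equation}\label{eq:power}
\cP=\frac1{t_f}\int_0^{t_f}\!\!\int\langle\nabla U,v\rangle\rho\,dx\,dt=\av{TK-G}.
\end{equation}
Substituting $\nabla U=-v-T\nabla\log\rho$ gives the form used in \cite{fu22}, quasi-static work minus dissipation per unit time. We write $\cP_n^\star$ for the supremum of $\cP$ over admissible cycles in $\mR^n$, and $\cP^\star=\sup_n\cP_n^\star$.

\section{Cyclic operation: reduction to scalar layers}\label{sec:layers}

A \emph{layer} is a Lipschitz, $t_f$-periodic function $y(t)\ge0$. Its \emph{drive} is
\[
f=(T+\dot y)\,\one_{\{y>0\}} .
\]
Thus $y$ is pushed up at rate $f$ and relaxes at rate $T$, and it can rest at zero without drive. A \emph{stack} is a finite family of layers $y_i$ with weights $a_i>0$. Its \emph{load} is the function $\sum_ia_if_i^2$, and its \emph{output} is the number $\sum_ia_i\av{f_i(T-f_i)}$. Define
\begin{equation}\label{eq:Lambda}
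\Lambda(T)=\sup\Big\{\sum_ia_i\,\av{f_i(T-f_i)}\ :\ \sum_ia_if_i(t)^2\le1\ \text{ for a.e. }t\Big\}.
\end{equation}
This number is unchanged by a rescaling of time, since $y(t)$ can be replaced by $\lambda y(t/\lambda)$. We will show that $\cP^\star=M\Lambda(T)$. Each of the two inequalities needs a lemma.

\subsection{Smoothing a cycle}

Take an admissible cycle and put $j=-\rho\nabla U$. After changing $U$ on a null set of times, $G\le M$ everywhere. For $\tau>0$ let $\rho_\tau=e^{\tau\Delta}\rho$ and $j_\tau=e^{\tau\Delta}j$, and set
\[
I(t,\tau)=\int\frac{\|\nabla\rho_\tau\|^2}{\rho_\tau}dx,\qquad
G(t,\tau)=\int\frac{\|j_\tau\|^2}{\rho_\tau}dx,\qquad
K(t,\tau)=\int\frac{\langle j_\tau,\nabla\rho_\tau\rangle}{\rho_\tau}dx .
\]
On these quantities a prime denotes $\partial_\tau$.

\begin{lemma}\label{lem:smooth}
Let $\tau_0>0$.
\begin{enumerate}
\item[(i)] $I$, $K$ and each of their $\tau$-derivatives are bounded on $\mR\times[\tau_0,\infty)$.
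\item[(ii)] $I>0$ and $I'\le-2I^2/n$. In particular, $I(t,\tau)\le n/(2\tau)$.
\item[(iii)] $I(t_2,\tau)-I(t_1,\tau)=\int_{t_1}^{t_2}(TI'-K')\,dt$.
\item[(iv)] $K^2\le MI$ and $\int_{\tau_0}^\infty (K')^2/|I'|\,d\tau\le G(t)$. Moreover, $K(\cdot,\tau)\to K(\cdot)$ in $L^1(0,t_f)$ as $\tau\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\sim\rho(t,\cdot)$ and let $Z$ be an independent standard Gaussian vector. For each multi-index $\alpha$ there is a polynomial $H_\alpha$ such that $D^\alpha\rho_\tau/\rho_\tau$ and $D^\alpha j_\tau/\rho_\tau$ are the conditional expectations, given $X+\sqrt{2\tau}Z$, of
\[
\tau^{-|\alpha|/2}H_\alpha(Z)\qquad\text{and}\qquad-\tau^{-|\alpha|/2}H_\alpha(Z)\nabla U(X).
\]
Hence ratios of the first kind are bounded in every $L^q(\rho_\tau)$ with $q<\infty$, and those of the second kind are bounded in $L^2(\rho_\tau)$, uniformly in $t$ and $\tau\ge\tau_0$. Every integrand arising in (i)--(iii) is a sum of terms, each equal to $\rho_\tau$ times a product of such ratios with at most one of the second kind. H\"older's inequality therefore proves (i). It also justifies differentiation under the integral, by Fubini's theorem, and integration by parts, since an integrable field with integrable divergence has total divergence zero.

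For (ii), use the classical identity $I'=-2\int\|\nabla^2\log\rho_\tau\|_{\rm HS}^2\,\rho_\tau\,dx$ \cite{villani}, the identity $\int\rho_\tau\Delta\log\rho_\tau\,dx=-I$, and the Cauchy--Schwarz inequality. Positivity holds because a probability density is not constant.

For (iii), let $\omega=2\Delta\log\rho_\tau+\|\nabla\log\rho_\tau\|^2$, so that $-\omega$ is the first variation of the Fisher information at $\rho_\tau$. By \eqref{eq:FP}, $\rho_\tau$ and its spatial derivatives are Lipschitz in $t$, and $\partial_t\rho_\tau=T\partial_\tau\rho_\tau-\nabla\cdot j_\tau$. Thus $I(\cdot,\tau)$ is absolutely continuous, with derivative $TI'-\int\langle j_\tau,\nabla\omega\rangle dx$. On the other hand,
\[
K'=\int\Big[\langle\Delta j_\tau,\nabla\log\rho_\tau\rangle
+\Big\langle j_\tau,\nabla\frac{\Delta\rho_\tau}{\rho_\tau}\Big\rangle\Big]dx
=\int\langle j_\tau,\nabla\omega\rangle dx .
\]

For (iv), the convexity of $(\rho,j)\mapsto\|j\|^2/\rho$ and Jensen's inequality show that
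\begin{equation}\label{eq:gram}
G+2\lambda K+\lambda^2I=\int\frac{\|j_\tau+\lambda\nabla\rho_\tau\|^2}{\rho_\tau}dx
\end{equation}
is nonincreasing in $\tau$ for every $\lambda\in\mR$, and that $G(t,\tau)\le G(t)$ and $I(t,\tau)\le I(t)$. Hence $K^2\le GI\le MI$. Also $(K')^2\le G'I'$ wherever the monotone function $G(t,\cdot)$ is differentiable, and this gives the integral bound. If $I(t)<\infty$, Jensen's inequality and Fatou's lemma show that \eqref{eq:gram} tends to its unsmoothed value as $\tau\to0$. So $K(t,\tau)\to K(t)$, and the convergence is dominated by $\sqrt{MI(t)}$.
\end{proof}

\subsection{States whose Fisher information switches off}

For the converse we need states whose Fisher information stays almost constant under the heat flow and then drops almost to zero. The next lemma is a rescaled form of the phase transition of good codes \cite{merhav,reeves}. We include its short derivation.

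\begin{lemma}\label{lem:switch}
Let $a>0$ and $0<\delta<Y$. In some dimension $d$ there are finite Gaussian mixtures $g_y$, $0\le y\le Y$, such that $\partial_yg_y=-\Delta g_y$, the map $y\mapsto I(g_y)$ is nondecreasing, and
\[
I(g_0)\le\delta,\qquad I(g_\delta)\ge a-\delta,\qquad I(g_Y)\le a+\delta .
\]
\end{lemma}

\begin{proof}
The facts from information theory used here are all in \cite{cover}. Fix $s>2Y$ and apply Shannon's coding theorem to the Gaussian channel with signal power $s^2$ and noise variance $s$. It gives finite sets $\mathcal C_d\subset\{x\in\mR^d:\|x\|^2\le ds^2\}$ with $d^{-1}\log|\mathcal C_d|\to\frac12\log(1+s)$, such that a uniform element $X$ of $\mathcal C_d$ can be recovered from $X+\sqrt sZ$ with error probability tending to zero.

Let $\varphi_u$ be the density of $X+\sqrt uZ$ and $S_d(u)$ its differential entropy. For $0<u\le s$, Fano's inequality and data processing show that the mutual information $S_d(u)-\frac d2\log(2\pi eu)$ equals $\log|\mathcal C_d|-o(d)$. For $u\ge s$, the entropy power inequality and the Gaussian maximum entropy bound give
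\[
e^{2S_d(s)/d}+2\pi e(u-s)\le e^{2S_d(u)/d}\le2\pi e(s^2+u).
\]
So $S_d(u)/d$ tends to $\frac12\log(2\pi eu(1+s))$ for $u\le s$, and to $\frac12\log(2\pi e(s^2+u))$ for $u\ge s$. By de Bruijn's identity, $dS_d/du=I(\varphi_u)/2$. This derivative decreases in $u$, so $S_d$ is concave. The derivatives therefore converge wherever the limit is differentiable:
\[
\frac{I(\varphi_u)}d\to\frac1u\quad(u<s),\qquad\qquad
\frac{I(\varphi_u)}d\to\frac1{s^2+u}\quad(u>s).
\]

For $d>as$ put $w=as/d$ and
\[
g_y=w\,\varphi_u+(1-w)\,N\big(0,(V+u)\,\mathrm{Id}\big),\qquad u=s+\delta-2y .
\]
Then $\partial_yg_y=-\Delta g_y$, and so $I(g_y)$ is nondecreasing. As $V\to\infty$ we have $I(g_y)\to wI(\varphi_u)$. Indeed, convexity gives $I(g_y)\le wI(\varphi_u)+d/V$, and Fatou's lemma gives the matching lower bound. Letting $V\to\infty$ and then $d\to\infty$, the values at $y=0,\delta,Y$ tend to
\[
\frac{as}{s^2+s+\delta},\qquad\frac{as}{s-\delta},\qquad\frac{as}{s+\delta-2Y}.
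\]
These tend to $0,a,a$ as $s\to\infty$. It suffices to choose $s$, then $d$, then $V$ large.
\end{proof}

\subsection{Power over a cycle}

\begin{proposition}\label{prop:reduction}
For every profile $T$, every period $t_f$ and every $M>0$,
\[
\sup_{n\ge1}\cP_n^\star=M\Lambda(T).
\]
\end{proposition}

\begin{proof}
\emph{From a cycle to a stack.} Fix an admissible cycle and $\tau_0>0$. For each level $\ell>0$ define the periodic function
\[
y_\ell(t)=\min\{y\ge0:\ I(t,\tau_0+y)\le\ell\}.
\]
If $y_\ell(t_1)<y_\ell(t_2)$, Lemma~\ref{lem:smooth}(ii) gives
\[
\frac{2\ell^2}n\big(y_\ell(t_2)-y_\ell(t_1)\big)\le I\big(t_2,\tau_0+y_\ell(t_1)\big)-I\big(t_1,\tau_0+y_\ell(t_1)\big).
\]
By (i) and (iii) the right side is $O(|t_2-t_1|)$, so $y_\ell$ is a layer.

On the open set $\{y_\ell>0\}$ we have $I(t,\tau_0+y_\ell(t))=\ell$. The integrand in (iii) is Lipschitz in $\tau$, uniformly in $t$, so the chain rule applies almost everywhere. It gives $TI'-K'+I'\dot y_\ell=0$. Hence the drive of $y_\ell$ is, for almost every $t$,
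\[
F(t,\ell)=\frac{K'}{I'}\big(t,\tau_0+y_\ell(t)\big)\,\one_{\{\ell<I(t,\tau_0)\}} .
\]
Fix $\ell_0>0$. The substitution $\ell=I(t,\tau)$ and (iv) yield
\begin{equation}\label{eq:coarea}
\int_{\ell_0}^\infty F^2d\ell\le G(t),\qquad
\Big|\int_{\ell_0}^\infty F\,d\ell-K(t,\tau_0)\Big|=\big|K(t,\tau_0+y_{\ell_0}(t))\big|\le\sqrt{M\ell_0}.
\end{equation}

By (i) and (ii), on $[\ell_0,\infty)$ the function $F(t,\cdot)$ is bounded, vanishes beyond $n/(2\tau_0)$, and is Lipschitz apart from one jump, all uniformly in $t$. So the Riemann sums of both integrals in \eqref{eq:coarea} converge uniformly in $t$. Form a stack from the layers at the levels $\ell_0+ia\le n/(2\tau_0)$, $i=1,2,\dots$, each with weight $a$. As $a\to0$, its load is at most $M+o(1)$ and its output is at least
\[
\av{TK(\cdot,\tau_0)}-\sqrt{M\ell_0}-\av G-o(1).
\]
Load and output are linear in the weights, so $\av{TK(\cdot,\tau_0)}-\sqrt{M\ell_0}-\av G\le M\Lambda(T)$. Letting $\ell_0\to0$ and $\tau_0\to0$, we obtain $\cP\le M\Lambda(T)$ from (iv) and \eqref{eq:power}.

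\emph{From a stack to a cycle.} Take a stack with load at most $M'<M$, and let $Y>\max_{i,t}y_i(t)$. Let $g^i_y$ be given by Lemma~\ref{lem:switch} with parameters $a_i,\delta,Y$. On the product of the corresponding spaces put
\begin{equation}\label{eq:protocol}
\rho(t,x)=\prod_ig^i_{y_i(t)}(x_i),\qquad
U(t,x)=-\sum_i\big(T(t)+\dot y_i(t)\big)\log g^i_{y_i(t)}(x_i).
\end{equation}
Both sides of \eqref{eq:FP} equal $-\sum_i\dot y_i\Delta_{x_i}\rho$. With $I_i(t)=I(g^i_{y_i(t)})$,
\[
I=\sum_iI_i,\qquad K=\sum_i(T+\dot y_i)I_i,\qquad G=\sum_i(T+\dot y_i)^2I_i .
\]
By Lemma~\ref{lem:switch}, $I_i\le a_i\one_{\{y_i>0\}}+\delta$, and $I_i\to a_i\one_{\{y_i>0\}}$ pointwise as $\delta\to0$. The first property makes the cycle admissible for small $\delta$. By the second and dominated convergence, its power tends to the output of the stack. Thus $\cP^\star\ge M'\Lambda(T)$ for all $M'<M$.
\end{proof}

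\begin{remark}
The proof also tracks the Fisher information. The stack in the first part satisfies $\sum_ia_i\one_{\{y_i>0\}}\le I(t)$, and the cycle in the second satisfies $I(t)\le\sum_i(a_i\one_{\{y_i>0\}}+\delta)$. Suppose the other constraint of \cite{fu22}, $I\le I_{\max}$, is imposed together with \eqref{eq:constraint}. Then the supremum of the power over all dimensions is the supremum of the output over stacks with load at most $M$ and $\sum_ia_i\one_{\{y_i>0\}}\le I_{\max}$.
\end{remark}

Upper bounds on $\Lambda$ come from Lagrange multipliers for the load. Let $\nu\ge0$ be a bounded, measurable, periodic function. Summing over a stack shows that
\begin{equation}\label{eq:dual}
\av{f(T-f)}\le\av{\nu f^2}\ \text{ for every layer}\qquad\Longrightarrow\qquad\Lambda(T)\le\av\nu .
\end{equation}
We will verify the hypothesis by means of the elementary inequality
\begin{equation}\label{eq:square}
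(\vartheta+c)f-\frac{f^2}\kappa-c\vartheta\le\frac\kappa4(\vartheta+c)^2-c\vartheta\qquad(\kappa>0).
\end{equation}

\subsection{Two examples}

\subsubsection{Elementary bounds for an arbitrary profile}
As in the proof of the Fisher information bound in \cite{fu22}, we add a constant multiple of a total derivative. For $c>0$ let $\nu=(T-c)^2/(4cT)$. With $\vartheta=T$ and $1/\kappa=1+\nu$, the right side of \eqref{eq:square} vanishes. Hence $f(T-f)\le\nu f^2-c\dot y$ on $\{y>0\}$, while both sides vanish almost everywhere on $\{y=0\}$. Now apply \eqref{eq:dual} and minimize $\av\nu$ over $c$.

In the other direction, a strictly positive layer with $\dot y=(\av T-T)/2$ has drive $(T+\av T)/2$ and output $\mathrm{Var}(T)/4$, where $\mathrm{Var}(T)=\av{T^2}-\av T^2$. Together these give
\begin{equation}\label{eq:simple}
\frac{\mathrm{Var}(T)}{(T_h+\av T)^2}\ \le\ \Lambda(T)\ \le\ \frac12\Big(\sqrt{\av T\;\av{T^{-1}}}-1\Big).
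\end{equation}
The right side is at most $\frac14(\av T\,\av{T^{-1}}-1)$, and $\av T<T_h$. So \eqref{eq:old} is not tight for any nonconstant profile.

\subsubsection{A harmonic trap}\label{sec:harmonic}
Let $n=1$, $U=q(t)x^2/2$ and $\rho=N(0,\sigma(t)^2)$. With $u=q\sigma$ we have $\dot\sigma=T/\sigma-u$, $|u|\le\sqrt M$ and $\cP=\av{u\dot\sigma}$. The positive and negative parts $\dot\sigma_\pm$ have equal means, and $u\ge\dot\sigma_-$ wherever $\dot\sigma<0$. Therefore
\[
\cP\le\av{\sqrt M\,\dot\sigma_--\dot\sigma_-^2}\le M/4
\]
for every profile. By contrast, the appendix shows that general potentials on the line can make $\cP/M$ arbitrarily large as $T_h/T_c\to\infty$.

\begin{remark}
Let $r=T_h/T_c$. In \cite{fu21}, the power $\frac M8(r-1)^2/(r+1)$ is reported to be achievable with a quadratic potential. For a two-level profile, \eqref{eq:simple} gives $\cP\le\frac M4(\sqrt r-1)^2/\sqrt r$. This is smaller for every $r>1$, because $2(r+1)<\sqrt r(\sqrt r+1)^2$. The reported value therefore cannot be reached when \eqref{eq:constraint} is enforced during the whole cycle.
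\end{remark}

\section{Maximal power under the force constraint}\label{sec:max}

For $z\ge1$ define
\[
c_0=\epsilon z,\qquad
c_1=\frac{(z+1)^2\theta-2\epsilon z(1-\theta)}{(z+1)^2\theta+2z(1-\theta)}<1,
\]
and
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Psi(z)&=(1+\epsilon)(1-\theta)\left[\frac{z(z-1)}{4(z+1)}+\frac z{2(z+1)^2}\log\frac{c_1}{c_0}\right],\\
\Phi(\epsilon,\theta)&=\min\{\Psi(z):\ z\ge1,\ c_0\le c_1\}.
\end{aligned}
\end{equation}
We will show that $M\Phi$ is the best bound on power in terms of $M$, $T_c$, $T_h$ and $\av T$.

The proofs use the following quantities, for $0<c<1$:
\[
\mu=\frac{4z}{(z+1)^2}=\frac{4\epsilon c_0}{(\epsilon+c_0)^2},\qquad
m(c)=\frac{4c}{(1+c)^2},\qquad
\beta(c)=\frac{\mu(1-\epsilon)(\epsilon+c)}{2(1-c)}-\epsilon .
\]
Both $m$ and $\beta$ are increasing, and $\mu,m\le1$. Substitution gives
\[
\beta(c_1)=b,\qquad\beta(c_0)=\epsilon\,\frac{(z-1)(1+\epsilon z)}{(z+1)(1-\epsilon z)} .
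\]
The last expression increases from $0$ to $\infty$ on $1\le z<1/\epsilon$. So the range of $z$ in \eqref{eq:Phi} is an interval $[1,z_*]$ with $z_*>1$, and $c_0=c_1$ exactly at $z_*$.

We record two identities for $z\in[1,z_*]$. The first is
\begin{equation}\label{eq:idA}
\frac{(1+c)^2}4\int_{c_0}^c\beta(u)m'(u)\,du=\frac\mu4(\epsilon+c)^2-\epsilon c .
\end{equation}
Indeed, after multiplication by $4/(1+c)^2$ both sides vanish at $c_0$, and both have derivative $2\mu(1-\epsilon)(\epsilon+c)/(1+c)^3-\epsilon m'(c)$.

For the second, let $\pi_*=\beta(c_0)\delta_{c_0}+\beta'(u)\,du$, a measure of mass $b$ on $[c_0,c_1]$. Then
\begin{equation}\label{eq:idB}
(1-p)\left[\frac1\mu-1+\int\Big(\frac1m-1\Big)d\pi_*\right]=\Psi(z).
\end{equation}
This follows from $(1-p)(1-\epsilon^2)=(1+\epsilon)(1-\theta)$ and
\[
\frac1\mu-1+\beta(c_0)\Big(\frac1{m(c_0)}-1\Big)=(1-\epsilon^2)\frac{z(z-1)}{4(z+1)},\qquad
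\Big(\frac1{m(u)}-1\Big)\beta'(u)=\frac{\mu(1-\epsilon^2)}{8u}.
\]

\subsection{The bound for an arbitrary profile}

\begin{proposition}\label{prop:upper}
For every periodic profile with values in $[T_c,T_h]$ and mean $\av T$, every admissible cycle in every dimension satisfies
\[
\cP\le M\Lambda(T)\le M\Phi(\epsilon,\theta).
\]
\end{proposition}

\begin{proof}
Fix $z\in[1,z_*]$. By Proposition~\ref{prop:reduction}, it suffices to construct a multiplier $\nu$ for \eqref{eq:dual} with $\av\nu=\Psi(z)$. Write $T=\epsilon k+h$ with $k,h\ge0$ and $k+h=1$. Then $\av h=p$.

\emph{Step 1: the multiplier.} For $u\in[c_0,c_1]$ let
\[
W_u(t)=\max_{s\le t}\int_s^t\big(\beta(u)k-h\big)\,dt' .
\]
This is the workload of a queue with arrival rate $\beta(u)k$ and service capacity $h$. The integrand has nonpositive mean because $\beta(u)\le b$. Hence $W_u(t)$ is finite, nonnegative, periodic and Lipschitz in $t$, and it is continuous and nondecreasing in $u$. Define the service actually used by
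\[
h_u(t)=\begin{cases}h(t),&W_u(t)>0,\\ \min\{h(t),\beta(u)k(t)\},&W_u(t)=0.\end{cases}
\]
Then
\begin{equation}\label{eq:queue}
\dot W_u=\beta(u)k-h_u\quad\text{a.e.}
\end{equation}
This is clear on $\{W_u>0\}$. Almost everywhere on $\{W_u=0\}$ we have $0=\dot W_u\ge\beta(u)k-h$, so both sides of \eqref{eq:queue} vanish.

The function $u\mapsto h_u(t)$ is nondecreasing with values in $[0,h(t)]$. Let $\pi_t$ be the measure on $[c_0,c_1]$ of total mass $h(t)$ with $\pi_t([c_0,u])=h_u(t)$ for almost every $u\in(c_0,c_1)$. Set
\[
\nu(t)=\frac{k(t)}\mu+\int\frac{\pi_t(du)}{m(u)}-1\ \ge0 .
\]
Averaging \eqref{eq:queue} gives $\av{h_u}=(1-p)\beta(u)$, and also $\av h=(1-p)b$. So the time average of $\pi_t$ is $(1-p)\pi_*$, and $\av\nu=\Psi(z)$ by \eqref{eq:idB}.

\emph{Step 2: a storage function.} For $c\in[c_0,c_1]$ put
\[
E(t,c)=\frac{(1+c)^2}4\int_{c_0}^cW_u(t)\,m'(u)\,du\ \ge0 .
\]
By \eqref{eq:queue}, \eqref{eq:idA} and Fubini's theorem,
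\begin{align}
\partial_tE(t,c)&=k\Big[\frac\mu4(\epsilon+c)^2-\epsilon c\Big]-\frac{(1+c)^2}4\int_{c_0}^ch_u\,m'(u)\,du\nonumber\\
&=k\Big[\frac\mu4(\epsilon+c)^2-\epsilon c\Big]+\int_{[c_0,c]}\Big[\frac{m(u)}4(1+c)^2-c\Big]\pi_t(du).\label{eq:dE}
\end{align}
The right side is bounded, and it is Lipschitz in $c$ uniformly in $t$. Taking Lebesgue points for a countable dense set of $c$, we see that \eqref{eq:dE} holds for all $c$ outside a single null set of times.

Given a layer $y$, define the periodic Lipschitz function
\[
\zeta(t)=\max_{c_0\le c\le c_1}\big\{c\,y(t)-E(t,c)\big\}.
\]
We claim that
\begin{equation}\label{eq:storage}
f(T-f)-\nu f^2\le-\dot\zeta\quad\text{a.e.}
\end{equation}
Averaging \eqref{eq:storage} gives the hypothesis of \eqref{eq:dual}, so the claim finishes the proof.

\emph{Step 3: proof of the claim.} On $\{y=0\}$ we have $\zeta=0$, because $E\ge0$ and $E(t,c_0)=0$. Both sides of \eqref{eq:storage} therefore vanish almost everywhere on that set.

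Now take $t$ such that $y(t)>0$, both $y$ and $\zeta$ are differentiable at $t$, and \eqref{eq:dE} holds. Let $c$ be a maximizer at time $t$. Then $\zeta(s)\ge cy(s)-E(s,c)$ for all $s$, with equality at $s=t$. So
\[
\dot\zeta(t)=c\dot y(t)-\partial_tE(t,c).
\]
For every $c'\in(c,c_1]$, maximality gives $E(t,c')\ge(c'-c)y(t)>0$. As $W_u$ is nondecreasing in $u$, this forces $W_{c'}(t)>0$, and hence $h_{c'}(t)=h(t)$. Thus all the mass of $\pi_t$ lies in $[c_0,c]$.

Apply \eqref{eq:square} with $(\vartheta,\kappa)=(\epsilon,\mu)$ and weight $k$, and with $(\vartheta,\kappa)=(1,m(u))$ and weight $\pi_t(du)$. Adding and using \eqref{eq:dE},
\[
(T+c)f-(1+\nu)f^2-cT\le\partial_tE(t,c).
\]
Since $f-T=\dot y$, this is \eqref{eq:storage}.
\end{proof}

\subsection{Tightness for the Carnot profile}

The stack that matches the bound raises all its layers during the cold phase. In the hot phase they return to zero one after another, and the force released by each is shared among those that remain.

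\begin{proposition}\label{prop:carnot}
For the Carnot profile, with any period and any $M>0$,
\[
\sup_{n\ge1}\cP^\star_n=M\Phi(\epsilon,\theta).
\]
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:reduction} and~\ref{prop:upper}, it is enough to show $\Lambda(T)\ge\Psi(z)$ for one $z\in[1,z_*]$, which we choose below. Rescale time so that $T=\epsilon$ on $[-1,0)$ and $T=1$ on $[0,b)$. The period is then $1/(1-p)$.

Let $C(t)=c_0$ for $0\le t\le\beta(c_0)$, and $C(t)=\beta^{-1}(t)$ for $\beta(c_0)\le t\le b$. The map $C$ carries Lebesgue measure on $[0,b]$ to $\pi_*$. Put $\kappa=\mu$ in the cold phase and $\kappa=m(C(t))$ in the hot phase, and let $\nu=1/\kappa-1$. Then $\av\nu=\Psi(z)$ by \eqref{eq:idB}.

\emph{The layers.} For $c\in[c_0,c_1]$ with $c>\epsilon$, let $J_c=(-1,\beta(c))$ and
\[
f_c=\frac\kappa2(T+c)\,\one_{J_c}.
\]
Integration by parts and \eqref{eq:idA} give
\[
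\int_0^{\beta(c)}\kappa\,dt=\beta(c)m(c)-\int_{c_0}^c\beta m'\,du
=\frac{4c(\beta(c)+\epsilon)-\mu(\epsilon+c)^2}{(1+c)^2}.
\]
From this and the definition of $\beta$,
\begin{equation}\label{eq:two}
\begin{aligned}
\int_{J_c}\frac{f_c^2}\kappa\,dt&=c\,(\beta(c)+\epsilon),\\
\int_{J_c}f_c\,dt&=\frac{\mu(1-\epsilon)(\epsilon+c)}{2(1+c)}+\frac{2c(\beta(c)+\epsilon)}{1+c}
=\beta(c)+\epsilon=\int_{J_c}T\,dt .
\end{aligned}
\end{equation}
On the cold part of $J_c$ we have $f_c\ge2\epsilon c_0/(\epsilon+c_0)\ge\epsilon$, and one of these inequalities is strict. On the hot part, $f_c\le2c/(1+c)<1$. So $y_c(t)=\int_{-1}^t(f_c-T)\,dt'$ first increases and then decreases, and by \eqref{eq:two} it returns to zero at $\beta(c)$. Extended by zero to the rest of the period, it is a layer with drive $f_c$.

Since $Tf_c=2f_c^2/\kappa-cf_c$, the identities \eqref{eq:two} also give $\int Tf_c\,dt=\int f_c^2/\kappa\,dt$. That is,
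\begin{equation}\label{eq:slack}
\av{f_c(T-f_c)}=\av{\nu f_c^2}.
\end{equation}

\emph{The weights.} On $[c_0,c_1]$ take the positive measure
\[
\alpha(dc)=\frac{1-c^2}{2c^3}\,dc+\frac{(1+c_1)^2}{4c_1^2}\,\delta_{c_1}.
\]
It satisfies $\int_{[u,c_1]}(1+c)^2\alpha(dc)=4/m(u)^2$, as one checks at $u=c_1$ and by differentiating in $u$. At a hot time $t$, the active layers are those with $c\ge C(t)$, up to an $\alpha$-null set. The load $\int f_c^2\,d\alpha$ is therefore exactly $1$ in the hot phase. In the cold phase it is the constant
\[
D(z)=\frac{\mu^2}4\int(\epsilon+c)^2\alpha(dc).
\]
The function $D$ is continuous on $[1,z_*]$, and $D(z_*)=\epsilon^2(1+c_0)^2/(\epsilon+c_0)^2<1$.

If $D(1)\le1$, choose $z=1$, so that $\nu=0$ in the cold phase. Otherwise choose $z$ with $D(z)=1$. In both cases the load is at most $1$, and it equals $1$ wherever $\nu>0$. By \eqref{eq:slack},
\[
\int\av{f_c(T-f_c)}\,\alpha(dc)=\av\nu=\Psi(z).
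\]

Finally, $c\mapsto f_c(t)$ is bounded and Lipschitz apart from one jump, uniformly in $t$. Keep the atom of $\alpha$ and replace its density by Riemann sums. This gives finite stacks whose loads converge uniformly and whose outputs converge. Hence $\Lambda(T)\ge\Psi(z)$.
\end{proof}

\begin{remark}
These layers are piecewise smooth and satisfy $T+\dot y_c>0$. The corresponding potentials \eqref{eq:protocol} are smooth in $x$, piecewise smooth in $t$, and grow quadratically at infinity. So Proposition~\ref{prop:carnot} also holds under the regularity assumptions of \cite{fu22}.
\end{remark}

\subsection{Closed form and growth with the temperature ratio}

\begin{proposition}\label{prop:explicit}
Let $L=\log(T_h/T_c)$.
\begin{enumerate}
\item[(i)] If $L\le4$, then $M\Phi$ equals the right side of \eqref{eq:closed}.
\item[(ii)] For all $L$, $\Phi\le(1-p)\sqrt{L/2}$. Hence \eqref{eq:sqrtlog} holds for every admissible cycle.
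\item[(iii)] For fixed $p\in(0,1)$, $\Phi=(1-p)\big(\sqrt{L/2}-1\big)+o(1)$ as $L\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At $z=1$ we have $\mu=1$, $c_0=\epsilon$ and $c_1=\epsilon+2(\theta-\epsilon)/(1+\theta)$. Direct integration gives
\[
8D(1)=(1-\epsilon^2)\log\frac{c_1}\epsilon+(1-\epsilon)\Big(c_1-\frac\epsilon{c_1}\Big)+3+2\epsilon+3\epsilon^2 .
\]
Since $c_1<1$ and $L\le4$, the right side is at most $4(1-\epsilon^2)+(1-\epsilon)^2+3+2\epsilon+3\epsilon^2=8$. The proof of Proposition~\ref{prop:carnot} then shows that $\Phi=\Psi(1)$, which is the stated formula.

(ii) For every $z\ge1$,
\begin{equation}\label{eq:anyz}
\Phi\le(1-p)\left[\frac{z(z-1)}{4(z+1)}+\frac{zL}{2(z+1)^2}\right].
\end{equation}
For $z\le z_*$ this follows from $c_1/c_0\le1/\epsilon$. For $z>z_*$, use $\Phi\le\Psi(z_*)$, in which the logarithm vanishes, and note that the first term in the bracket increases with $z$. The bracket is at most $(z-1)/4+L/(2(z-1))$. Now take $z=1+\sqrt{2L}$.

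(iii) With the same $z$, the bracket in \eqref{eq:anyz} equals $\sqrt{L/2}-1+o(1)$. For the lower bound, let $z$ be a minimizer in \eqref{eq:Phi}. Both terms of $\Psi$ are nonnegative, so $z=O(\sqrt L)$ by (ii). Also $c_1$ increases with $z$, so $c_1\ge\theta\ge p$. Thus $\log(c_1/c_0)=L-O(\log L)$. Put $w=(z+1)^2/z$. Then $z(z-1)/(4(z+1))\ge w/4-1$, and the bracket in \eqref{eq:Phi} is at least
\[
\frac w4-1+\frac{L-O(\log L)}{2w}\ \ge\ \sqrt{\frac{L-O(\log L)}2}-1=\sqrt{L/2}-1-o(1).
\]
The prefactor is $(1-p)(1-e^{-2L})$, and the claim follows.
\end{proof}

\begin{remark}
Since $p$ may be arbitrarily small, (iii) shows that the constant $\frac12$ in $\cP\le M\sqrt{\frac12\log(T_h/T_c)}$ cannot be lowered. For the Carnot profile with $p=\frac12$, the earlier bound and the sharp one compare as follows, in units of $M$.
\[
\begin{array}{l|cccc}
r=T_h/T_c&2&10&50&r\to\infty\\\hline
\text{bound \eqref{eq:old}}&0.125&1.125&6.125&\sim r/8\\
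\text{sharp bound }\Phi&0.0212&0.119&0.219&\sim\sqrt{(\log r)/8}
\end{array}
\]
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Under a bound on the mean-square force, the supremum of the power over all dimensions is the value of a scalar problem that does not depend on the period. For given temperature limits and mean, the Carnot profile is optimal and the supremum is $M\Phi$. This answers the tightness question of \cite{fu22}, and it replaces linear growth in $T_h/T_c$ by growth of order $\sqrt{\log(T_h/T_c)}$.

Two questions remain. Our protocols that approach $M\Phi$ use many degrees of freedom, and we have not determined $\cP_n^\star$ for fixed $n$. The appendix gives only its order of growth, for Carnot profiles of short period. We have also not evaluated $\Lambda(T)$ in closed form for other profiles, such as a sinusoid, for which \eqref{eq:simple} and Proposition~\ref{prop:upper} provide estimates.

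\section{Appendix}
\subsection*{The order $\sqrt{\log(T_h/T_c)}$ in one dimension}

\begin{proposition}
For the Carnot profile, suppose that $N=\lfloor\log_4(b\,T_h/T_c)\rfloor\ge1$. Then
\[
\liminf_{t_f\to0}\cP_1^\star\ge M\Big(\frac{1-p}4\sqrt N-1\Big).
\]
\end{proposition}

\begin{proof}
Start with the cold phase on $[-1,0)$ and the hot phase on $[0,b)$. For $1\le i\le N$ let $s_i=b4^{-i}$ and $\lambda_i=1/(2s_i)$, so that $\epsilon\lambda_i\le\frac12$. Let $u_i$ equal $N^{-1/2}$ in the cold phase, $1$ on $[s_i,4s_i)$, and $0$ otherwise. Then $\sum_iu_i^2\le1$.

The periodic solution of $\dot\xi_i=-T\lambda_i\xi_i+u_i$ is nonnegative. It satisfies $\xi_i(0)\ge e^{-1/2}N^{-1/2}$, and $\xi_i(t)\ge\xi_i(0)e^{-\lambda_it}$ in the hot phase. Hence
\[
\int_{s_i}^{4s_i}\lambda_i\xi_i\,dt\ge(e^{-1}-e^{-5/2})N^{-1/2}\ge\tfrac14N^{-1/2},
\]
and therefore
\[
A:=\sum_i\av{T\lambda_i\xi_iu_i-u_i^2}\ \ge\ \frac{1-p}4\sqrt N-1 .
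\]

We realize the $\xi_i$ as small ripples on a wide density. For small $\eta>0$ put
\[
g(x)=\frac{\eta^2}{2\cosh^2(\eta^2x)},\qquad
\psi(t,x)=\sqrt2\sum_i\xi_i(t)\cos(\sqrt{\lambda_i}\,x),\qquad
\rho=g+\eta\,\partial_x(g\psi).
\]
Since $g'/g$ and $g''/g$ are $O(\eta^2)$, we have $\rho=g\,(1+O(\eta))$ and $\partial_x\rho=g\,(\eta\,\partial_x^2\psi+O(\eta^2))$, uniformly in $t$ and $x$. In particular, $\rho$ is a probability density. It solves \eqref{eq:FP} with $v=-\eta g\,\partial_t\psi/\rho$ and
\[
\partial_xU=-v-T\partial_x\log\rho=\eta\sqrt2\sum_iu_i(t)\cos(\sqrt{\lambda_i}\,x)+O(\eta^2).
\]
By the Riemann--Lebesgue lemma, the functions $\sqrt2\cos(\sqrt{\lambda_i}\,x)$ become orthonormal in $L^2(g)$ as $\eta\to0$. So $G\le\eta^2(1+o(1))$ uniformly in time, and $\cP=\eta^2(A+o(1))$ by \eqref{eq:power}.

Replacing $(\rho,U)$ by $\big(\lambda\rho(\lambda^2t,\lambda x),\,U(\lambda^2t,\lambda x)\big)$ multiplies $G$ and $\cP$ by $\lambda^2$ and divides the period by $\lambda^2$. Take $\lambda^2=M'/\eta^2$ with $M'<M$. For small $\eta$ the resulting cycle is admissible, has period $\eta^2/(M'(1-p))$, and has power $M'(A+o(1))$. Let $\eta\to0$ and then $M'\to M$.
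\end{proof}

\end{document}
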